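\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hrho}{\hat{\rho}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Span}{span}

\title[When two moments suffice]{When two moments suffice: orbit recovery over $\SO(3)$, heterogeneous mixtures, and tilted cryo-EM}
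\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider noisy, randomly rotated copies of $K$ unknown band-limited 3-D signals, each with its own unknown distribution of rotations, and we determine exactly which distributions permit recovery from the first two moments. For signals of full rank and a large enough band limit, recovery is possible if and only if no two of the distributions differ by a change of molecular frame and none has a symmetry group of order greater than two. The sample complexity at noise level $\sigma$ is then of order $\sigma^4$; otherwise it is at least of order $\sigma^6$. For generic distributions and signals, $4K$ radial shells are enough. The proofs give a polynomial-time algorithm. For signals of full rank and distributions without symmetry, a version of it amplifies errors by a factor that is only linear in the band limit. Finally, we show that the identifiability results hold for cryo-EM images taken at known stage tilts, however small, and that they determine handedness. Without tilt, two moments fail over a wide range of shell counts. In that range, tilting the specimen lowers the sample complexity of cryo-EM from at least $\sigma^6$ to $\sigma^4$.
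\end{abstract}

\maketitle

\section{Introduction}

Let $x_1,\dots,x_K$ be unknown 3-D signals, each with $R$ radial shells and angular band limit $L$. We wish to estimate them from independent samples
\begin{equation}\label{eq:model}
y_i=g_i\cdot x_{k_i}+\varepsilon_i,\qquad i=1,\dots,n.
\end{equation}
The label $k_i$ equals $k$ with probability $w_k>0$. Given $k_i=k$, the rotation $g_i$ has law $\rho_k$, an arbitrary probability measure on $\SO(3)$. The noise is white and Gaussian with known variance $\sigma^2$. Labels and rotations are hidden, and the weights and distributions are unknown. At best, each signal can be found up to a rotation. We call the $K$ components \emph{species}. The case $K=1$ is the usual orbit recovery problem.

\vspace{5pt}\textbf{Motivation: preferred orientations in electron microscopy.}
Model~\eqref{eq:model} is an idealization of subtomogram averaging in cryo-electron tomography. After a tomographic projection is added, it becomes the model of single-particle cryo-electron microscopy (cryo-EM). Specimens usually contain several species. Molecules also tend to adopt preferred orientations, which depend on the species. Preferred orientation is normally treated as a defect, and a standard remedy is to tilt the specimen stage~\cite{tan}. We show that it carries enough information to separate and reconstruct the species from second-order statistics, and that tilting preserves this information under projection.

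\vspace{5pt}\textbf{The method of moments and sample complexity.}
As $\sigma\to\infty$, the number of samples needed scales as $\sigma^{2m}$, where $m$ is the number of moments required to identify the unknown~\cite{aps,bbsk,bnr}. Under uniform rotations, two moments leave an orthogonal matrix undetermined in every band~\cite{kam}. Three moments determine a generic signal, both without projection~\cite{bekk} and, under a condition on the shells, with it~\cite{provable}. Moment methods for mixtures have likewise used moments of order three or more~\cite{boumal,perry,bbsk}.

A non-uniform distribution can lower $m$ to two. For cyclic shifts, Abbe et al.~\cite{abbe} identified the relevant property of the distribution: aperiodicity. There are also results for dihedral groups~\cite{dihedral} and for $\SO(2)$~\cite{drozatz}. Our starting point is the work of Bendory, Edidin, Katz, Kreymer and Sharon~\cite{source} on $\SO(3)$ with $K=1$. They recover a generic signal from two moments when every Fourier coefficient of $\rho$ up to degree $L$ is invertible and $R\ge3$, or when $\rho$ is a generic in-plane uniform distribution and $R\ge4$. They examine the conditioning of their algorithm numerically, and they ask whether such a method can handle projections.

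For cryo-EM with non-uniform views, Sharon et al.~\cite{sharon} proved recovery from two moments when the distribution is known and is non-uniform also in the in-plane angle. They studied unknown distributions computationally. Kileel, Mickelin, Singer and Xu~\cite{modm} proved uniqueness from two datasets, one of which must have uniform views.

\vspace{5pt}\textbf{Contribution.}
We prove four results.
\begin{enumerate}
\item \emph{An exact criterion} (Theorem~\ref{thm:main}). We give a necessary and sufficient condition on $\rho_1,\dots,\rho_K$ for recovery from two moments. For $K=1$ it is the counterpart of aperiodicity for $\SO(3)$. It shows that a few non-zero low-degree harmonics of $\rho$ can determine every band of the signal.
\item \emph{Few shells} (Theorem~\ref{thm:shells}). For generic distributions, in-plane uniform or not, $K$ generic signals are recovered in polynomial time as soon as $R\ge4K$.
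\item \emph{Stability} (Theorem~\ref{thm:stable}). For well-conditioned signals and distributions without symmetry, an efficient estimator reaches accuracy $\epsilon$ with $O(L^4\sigma^4/\epsilon^2)$ samples at high noise. Well-conditioned steps alone would not give this, since errors can multiply from band to band; see~\cite{liumoitra} for this issue in the uniform case.
\item \emph{Cryo-EM} (Theorem~\ref{thm:cryo}). The first two results hold for projection images taken at $2L+1$ known tilt angles, with each particle imaged once. Without tilt, two moments fail for $4K\le R\le KL$, even if the distributions are known.
\end{enumerate}

The main idea is that the blocks of the whitened second moment can be multiplied. Their products are the blocks one would observe if the Fourier coefficients of $\rho$ were replaced by their Clebsch--Gordan products. The data therefore give access to the whole algebra generated by these coefficients, and this algebra depends only on the symmetries of the distributions.

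Several ingredients come from earlier work. Whitening and diagonalizing the second moment appear in~\cite{abbe,sharon}, and an induction on Kam's orthogonal matrices appears in~\cite{modm}. The alternation between two linear systems is from~\cite{source}. Lemma~\ref{lem:algebra} is a classical argument of Tannaka--Krein type; Kakarala~\cite{kakarala} used this duality, with a full-rank hypothesis, for the third moment.

\vspace{5pt}\textbf{Paper organization.}
Section~\ref{sec:background} sets up the harmonic analysis and the moments. Section~\ref{sec:main} states and proves the identifiability theorems. Section~\ref{sec:algorithm} gives the algorithm and its error analysis. Section~\ref{sec:cryo} treats cryo-EM and lists what remains open.

\section{Background}\label{sec:background}

\subsection{Harmonic analysis over $\SO(3)$}
Let $G=\SO(3)$, and let $D_\ell$ be its real orthogonal representation on the space $H_\ell\cong\R^{2\ell+1}$ of spherical harmonics of degree $\ell$. We take $H_0=\R$, $H_1=\R^3$ and $D_1(g)=g$. Matrix norms are operator norms unless marked otherwise. The Fourier coefficients of a probability measure $\rho$ are
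\[
\hrho(p)=\int_G D_p(g)^T\,d\rho(g),\qquad p\ge0.
\]
They determine $\rho$, by the Peter--Weyl theorem.

\subsubsection{Clebsch--Gordan products}
Fix equivariant isometries $H_p\otimes H_j\to\bigoplus_{i=|p-j|}^{p+j}H_i$. Write $[f,h]_i$ for the $i$-th component of $f\otimes h$, and set it to zero for $i$ outside this range. Define
\[
T_{ij}(f)\colon H_j\to H_i,\qquad T_{ij}(f)h=[f,h]_i .
\]
We choose signs so that a product with an element of $H_0$ is scalar multiplication, and $[f,h]_1=f\times h/\sqrt2$ on $H_1$. Equivariance reads
\begin{equation}\label{eq:equiv}
D_i(g)^T\,T_{ij}(f)\,D_j(g)=T_{ij}\bigl(D_p(g)^Tf\bigr),\qquad f\in H_p.
\end{equation}
If $i,j,p$ satisfy the triangle inequalities, then $f\mapsto T_{ij}(f)$ is injective on $H_p$, and the invariant trilinear form on $H_i\times H_j\times H_p$ is unique up to a scalar. Comparing norms gives
\begin{equation}\label{eq:transpose}
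T_{ij}(f)^T=\pm\sqrt{\tfrac{2i+1}{2j+1}}\;T_{ji}(f).
\end{equation}

We also need Racah's recoupling identity. For $f\in H_p$ and $h\in H_q$,
\begin{equation}\label{eq:racah}
T_{ij}([f,h]_u)=\sum_{m=|j-q|}^{j+q}c_m\,T_{im}(f)\,T_{mj}(h),\qquad \sum_m c_m^2\le1,
\end{equation}
where the $c_m$ depend only on the degrees. Indeed, the non-zero maps $f\otimes h\otimes v\mapsto[f,[h,v]_m]_i$ are mutually orthogonal co-isometries, and they span the equivariant maps $H_p\otimes H_q\otimes H_j\to H_i$.

\subsubsection{Binary forms}
Ranks and spans can be computed after complexification. We identify $H_\ell\otimes\C$ with the binary forms of degree $2\ell$ in $\xi,\eta$. The monomial $\xi^{\ell+m}\eta^{\ell-m}$ has \emph{weight} $m$: rotation by $\alpha$ about a chosen axis multiplies it by $e^{im\alpha}$. For $f\in H_p$, $h\in H_j$ and $0\le e\le2\min(p,j)$, the product $[f,h]_{p+j-e}$ is a fixed non-zero multiple of the transvectant~\cite{olver}
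\begin{equation}\label{eq:transvectant}
(f,h)_e=\sum_{a=0}^e(-1)^a\binom ea\,\partial_\xi^{e-a}\partial_\eta^af\cdot\partial_\xi^a\partial_\eta^{e-a}h .
\end{equation}
This expression is $\mathrm{SL}_2(\C)$-equivariant, and $e=0$ gives the ordinary product. The roots of a non-zero real $f\in H_p$, $p\ge1$, come in antipodal pairs of equal multiplicity. There is only one pair exactly when $f$ is \emph{zonal}, that is, fixed by a circle subgroup.

\begin{lemma}\label{lem:rank}
Let $0\ne f\in H_p$, and let $\ell,j,p$ satisfy the triangle inequalities. Then the kernel of $T_{\ell j}(f)$ has dimension at most $e=p+j-\ell$.
\end{lemma}

\begin{proof}
Choose coordinates with $f(0,1)\ne0$. Suppose $h$ vanishes at $\xi=0$ to order exactly $b\ge e$. The term $a=e$ in~\eqref{eq:transvectant} has order exactly $b-e$, and all other terms have higher order. So the map is injective on the multiples of $\xi^e$, which have codimension $e$.
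\end{proof}

\begin{lemma}\label{lem:span}
Let $\mathcal F$ be a set of real harmonics of degrees between $1$ and $d$, not all fixed by one circle subgroup. If $\ell\ge2d$, then the images of the maps $T_{\ell j}(f)$, with $f\in\mathcal F$ and $j<\ell$, span $H_\ell$.
\end{lemma}

\begin{proof}
If all non-zero members of $\mathcal F$ are zonal, then two of them have different axes. These are coprime forms of degree at most $2d$, so their multiples span all forms of degree $2\ell\ge4d$.

Otherwise take a non-zonal $f\in\mathcal F$, of degree $p$. Each root $z$ of $f$ has multiplicity $m_z\le p-1$. Let $F_e$ be the space of forms of degree $2\ell$ that vanish to order at least $m_z-e$ at every root $z$. Then $F_0=\im T_{\ell,\ell-p}(f)$, and $F_{p-1}$ is the whole space.

Let $1\le e\le p-1$ and $j=\ell-p+e<\ell$. Move a root $z$ with $m_z\ge e$ to $\xi=0$. In~\eqref{eq:transvectant}, the terms with $a\ge1$ vanish there to order greater than $m_z-e$. The term $a=0$ vanishes to order at least $m_z-e$, and its coefficient of that order is a non-zero constant times $h(z)$. Thus $(f,h)_e\in F_e$. Within $F_e$, the vanishing of these coefficients defines $F_{e-1}$. There are at most $2p\le2j+1$ roots, so $h$ can take arbitrary values at them. Hence $F_e=F_{e-1}+\im T_{\ell j}(f)$, and induction on $e$ finishes the proof.
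\end{proof}

\subsubsection{Symmetries of a distribution}
For $\gamma\in G$, let $\rho\gamma$ be the law of $g\gamma$ when $g\sim\rho$. Its Fourier coefficients are $D_p(\gamma)^T\hrho(p)$. We call $\rho$ and $\rho\gamma$ \emph{congruent}. The \emph{symmetry group} of $\rho$ is the closed subgroup
\[
\Gamma(\rho)=\{\gamma\in G:\rho\gamma=\rho\}.
\]
It consists of the rotations that fix every column of every $\hrho(p)$. We write $\Gamma_k=\Gamma(\rho_k)$.

These symmetries act in the frame of the molecule. In-plane uniformity is a symmetry in the frame of the laboratory. Writing $Q_z(\alpha)$ for rotation about the $z$-axis, we say that $\rho$ is \emph{in-plane uniform} if $Q_z(\alpha)g\sim\rho$ for all $\alpha$. (In~\cite{source} this invariance is written on the other side, but the moment formulas there correspond to the present convention.) In this case $\hrho(p)=\mu_pu_p^T$, where $u_p$ is a unit harmonic zonal about the $z$-axis. For $1\le p\le L$, all sufficiently small vectors $\mu_p\in H_p$ occur.

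\subsection{Signal and distribution models}
A signal is an element $x_k=(X_{k,0},\dots,X_{k,L})$ of $V_L=\bigoplus_{\ell=0}^LH_\ell^R$. Here $X_{k,\ell}$ is a $(2\ell+1)\times R$ matrix whose column $x_k^\ell[s]$ is band $\ell$ of shell $s$. A \emph{mixture} is a list $(w_k,x_k,\rho_k)_{k=1}^K$. Its law is unchanged by relabeling the species, and by a \emph{change of frame} $(x_k,\rho_k)\mapsto(\gamma_kx_k,\rho_k\gamma_k^{-1})$.

Boldface denotes $K$-tuples. We put $\bH_\ell=H_\ell^K$, and for $\bff=(f_1,\dots,f_K)\in\bH_p$ we let $\bT_{ij}(\bff)=\bigoplus_kT_{ij}(f_k)$. Products $[\bff,\bh]_i$ are taken componentwise. Finally,
\[
\bX_\ell=\begin{pmatrix}\sqrt{w_1}\,X_{1,\ell}\\ \vdots\\ \sqrt{w_K}\,X_{K,\ell}\end{pmatrix}\in\R^{K(2\ell+1)\times R}.
\]
The mixture has \emph{full rank} if every $\bX_\ell$ has independent rows. This holds for generic signals when $R\ge K(2L+1)$. Throughout, \emph{generic} means outside a proper algebraic subset, which for signals may depend on the weights and distributions.

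\subsection{The first two moments}
Let $Y=g\cdot x_k$ be a noiseless sample, with bands $Y_\ell$. Put $M_1=\E Y$ and $M_2=\E\,Y\otimes Y$. From $M_1$ we need only the row vector
\begin{equation}\label{eq:m1}
\E Y_0=(\sqrt{w_1},\dots,\sqrt{w_K})\,\bX_0 .
\end{equation}
The tensor $M_2$ is equivalent to the $R\times R$ matrices $M_{ij}(v)=\E[Y_i^TT_{ij}(v)Y_j]$, for $v\in H_p$ and $p\ge0$. By~\eqref{eq:equiv},
\begin{equation}\label{eq:m2}
M_{ij}(v)=\bX_i^T\,\bT_{ij}(\bff_v)\,\bX_j,\qquad \bff_v=\bigl(\hrho_1(p)v,\dots,\hrho_K(p)v\bigr).
\end{equation}
In particular, $v=1\in H_0$ gives the Gram matrices $M_{\ell\ell}(1)=\bX_\ell^T\bX_\ell$.

We say that a mixture is \emph{determined by two moments} if every mixture of at most $K$ species with the same $M_1$ and $M_2$ has, after relabeling and a change of frame, the same weights, the same signals, and the same $\hrho_k(p)$ for $p\le L$. Nothing else is assumed about the competing mixture.

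\section{Main results}\label{sec:main}

\subsection{Statement of the results}

\begin{definition}
The distributions $\rho_1,\dots,\rho_K$ are \emph{admissible} if no two of them are congruent and $|\Gamma_k|\le2$ for every $k$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\rho_1,\dots,\rho_K$ be probability measures on $\SO(3)$.
\begin{enumerate}
\item[(a)] If they are admissible, there is an integer $d$, depending only on them, such that for $L\ge3d$ every full-rank mixture with these distributions is determined by two moments.
\item[(b)] If they are not admissible and $L\ge2$, then every full-rank mixture with these distributions shares its first two moments with a mixture of $K$ species whose signal orbits are different. The same is true for generic signals whenever $R\ge3$.
\end{enumerate}
\end{theorem}

The integer $d$ is the \emph{depth}, defined in Section~\ref{sec:proofa}. Some lower bound on $L$ is unavoidable, because the moments involve $\hrho_k(p)$ only for $p\le2L$. As an example, take $K=1$ and the density $1+\tau\Tr g$ with $0<\tau\le1$. All its Fourier coefficients of degree $p\ge2$ vanish, so the theorems of~\cite{source} do not apply. It is admissible, with $d=2$.

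When the distributions have more harmonics, far fewer shells are needed than full rank requires. For an integer $r$, consider the following bound on the gaps between non-zero Fourier coefficients:
\begin{equation}\tag{$G_r$}
\begin{gathered}
\text{for every $k$ and every integer $t\ge1$ with $rt\le2L$,}\\
\text{there is a degree $p$ with $t<p\le rt/2$ and $\hrho_k(p)\ne0$.}
\end{gathered}
\end{equation}
It is vacuous for $r>2L$. It holds with $r=4$ if no $\hrho_k(p)$ with $p\le L$ is zero.

\begin{theorem}\label{thm:shells}
A mixture with generic signals is determined by two moments in each of the following cases.
\begin{enumerate}
\item[(a)] The distributions are admissible of depth $d$, $L\ge3d$, and $R\ge rK$ for some $r\ge6d+1$ satisfying $(G_r)$.
\item[(b)] $L\ge2$, $R\ge4K$, and:
\begin{enumerate}
\item[(i)] $\hrho_k(p)\neq0$ for all $k$ and all $p\le L$;
\item[(ii)] the norms $\|\hrho_k(1)\|_F$ are distinct;
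\item[(iii)] for each $k$, some non-zero $f\in\im\hrho_k(1)$ and $h\in\im\hrho_k(2)$ have no common root.
\end{enumerate}
\end{enumerate}
\end{theorem}

Conditions (i)--(iii) hold for generic distributions and for generic in-plane uniform distributions.

In the next statement the mixture is fixed and $n,\sigma\to\infty$. We call a sample size \emph{insufficient} if some mixture with different signal orbits produces samples whose joint law approaches the true one in total variation.

\begin{corollary}\label{cor:samples}
Under Theorem~\ref{thm:main}(a) or Theorem~\ref{thm:shells}, $n=\omega(\sigma^4)$ samples allow consistent estimation, given a bound on the norms of the signals, and $n=o(\sigma^4)$ samples are insufficient. Under Theorem~\ref{thm:main}(b), $n=o(\sigma^6)$ samples are insufficient.
\end{corollary}

For $K=1$, $R\ge3$ and a generic signal, $n=\omega(\sigma^6)$ always suffices: rotate each sample uniformly at random and apply~\cite{bekk}. So for $L$ large and $R\ge2L+1$, the exponent is settled for every distribution. It is $4$ if $|\Gamma(\rho)|\le2$, and $6$ otherwise.

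\begin{remark}[The number of shells]
A condition like $(G_r)$ is needed. If $\hrho_k(p)=0$ for all $k$ and all $p>P$, then by~\eqref{eq:m2} the moments have only $O_P(LR^2)$ non-zero coordinates. The signals have $KR(L+1)^2$. Generic recovery then forces $R$ to be at least of order $KL$, the order required for full rank.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{sec:proofa}

A \emph{generator} of degree $p\ge1$ is a tuple $\bff_v$ as in~\eqref{eq:m2}, with $v$ in a fixed orthonormal basis of $H_p$. A \emph{word} is an expression built from generators by Clebsch--Gordan products. Its \emph{degree} is the $p$ for which its value lies in $\bH_p$. Its \emph{length} is the sum of the degrees of its generators, and is at least its degree. We also count $(1,\dots,1)\in\bH_0$ as a word of length zero. The number of words of length at most $d$ depends only on $d$.

\begin{lemma}\label{lem:algebra}
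If no two of the $\rho_k$ are congruent, then the words of degree $p$ span $\bigoplus_kH_p^{\Gamma_k}$, where $H_p^{\Gamma_k}$ is the subspace fixed by $\Gamma_k$.
\end{lemma}

\begin{proof}
Let $\mathcal A_p$ be the span. It lies in $\bigoplus_kH_p^{\Gamma_k}$, because the generators are fixed and the products are equivariant. On the compact space $\Omega=\bigsqcup_kG/\Gamma_k$, consider the functions
\[
\phi_{u,\bff}(k,g)=\langle u,D_p(g)f_k\rangle,\qquad u\in H_p,\quad \bff\in\mathcal A_p,\quad p\ge0.
\]
Their span $\mathcal B$ contains the constants. It is an algebra, since $\phi_{u,\bff}\,\phi_{u',\bh}=\sum_i\phi_{[u,u']_i,[\bff,\bh]_i}$.

Suppose all these functions agree at $(k,g)$ and $(k',g')$. Then $D_p(g)\hrho_k(p)=D_p(g')\hrho_{k'}(p)$ for all $p$, so $\rho_kg^{-1}=\rho_{k'}g'^{-1}$. This forces $k=k'$ and $g\Gamma_k=g'\Gamma_k$. By the Stone--Weierstrass theorem, $\mathcal B$ is dense in $C(\Omega)$.

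Fix a unit vector $u_0\in H_p$ and define the continuous linear map
\[
\Pi\phi=\Bigl((2p+1)\int_G\phi(k,g)\,D_p(g)^Tu_0\,dg\Bigr)_{k=1}^K .
\]
By Schur orthogonality, $\Pi\phi_{u,\bff}=\langle u,u_0\rangle\bff$ if $\bff$ has degree $p$, and $\Pi\phi_{u,\bff}=0$ otherwise. So $\Pi$ maps $\mathcal B$, and hence all of $C(\Omega)$, into $\mathcal A_p$. For any $\bff\in\bigoplus_kH_p^{\Gamma_k}$, the formula for $\phi_{u_0,\bff}$ defines a continuous function on $\Omega$, and $\Pi\phi_{u_0,\bff}=\bff$.
\end{proof}

For admissible distributions, the \emph{depth} is the least $d$ for which the words of length at most $d$ have these two properties:
\begin{enumerate}
\item[(D1)] for all $k\ne k'$, some word $\bc$ of degree $0$ has $c_k\ne c_{k'}$;
\item[(D2)] for each $k$ and $p=1,2$, the $k$-th components of the words of degree $p$ span $H_p^{\Gamma_k}$.
\end{enumerate}
It is finite by Lemma~\ref{lem:algebra}. The group $\Gamma_k$ is trivial or is generated by a half-turn. In coordinates adapted to the axis of the half-turn, therefore,
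\begin{equation}\label{eq:monomials}
\xi\eta\in H_1^{\Gamma_k}\otimes\C,\qquad \xi^4,\eta^4\in H_2^{\Gamma_k}\otimes\C .
\end{equation}

We first recover the bands $\ell\le2d$ using words, and then the higher bands one at a time.

\medskip\noindent\textbf{Base case.} This part uses only that $\bX_0,\dots,\bX_{3d}$ have independent rows. All words here have length at most $d$.

\smallskip\noindent\emph{Step 1: whitening.}
For $\ell\le3d$, factor $M_{\ell\ell}(1)=Z_\ell^TZ_\ell$ with $Z_\ell$ of size $K(2\ell+1)\times R$. Then $\bX_\ell=O_\ell Z_\ell$ for an unknown orthogonal matrix $O_\ell$. Define
\begin{equation}\label{eq:A}
A_{ij}(\bff)=O_i^T\,\bT_{ij}(\bff)\,O_j .
\end{equation}
For a generator this matrix is known: it equals $(Z_i^+)^TM_{ij}(v)Z_j^+$, where $+$ denotes the pseudoinverse. Since $O_mO_m^T=I$, identity~\eqref{eq:racah} gives
\begin{equation}\label{eq:product}
A_{ij}([\bff,\bh]_u)=\sum_mc_m\,A_{im}(\bff)\,A_{mj}(\bh).
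\end{equation}
By induction on the word, $A_{ij}$ of a word of length $e$ is computed from generator blocks in bands at most $j+e$. Hence $A_{ij}$ is known for every word and every $j\le2d$, although the values of the words are not yet known.

\smallskip\noindent\emph{Step 2: separating the species.}
For a word $\bc$ of degree zero, $A_{\ell\ell}(\bc)=O_\ell^T\bigl(\bigoplus_kc_kI\bigr)O_\ell$. By (D1), these commuting symmetric matrices have $K$ joint eigenspaces, one for each species. The joint eigenvalues label the eigenspaces consistently across bands. We are free to multiply $Z_\ell$ on the left by an orthogonal matrix. Using bases adapted to the eigenspaces, we may thus assume that
\[
O_\ell=O_{1,\ell}\oplus\dots\oplus O_{K,\ell},\qquad \ell\le2d.
\]
By~\eqref{eq:m1}, the $k$-th entry of $(\E Y_0)Z_0^+$ is $\sqrt{w_k}\,O_{k,0}$. This gives $w_k$ and the sign $O_{k,0}$. We may assume $O_0=I$.

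\smallskip\noindent\emph{Step 3: handedness and frame.}
Fix $k$, and take a word $\bff$ of degree one with $f_k\ne0$. The $k$-th block of $A_{10}(\bff)$ is the vector $a=O_{k,1}^Tf_k$. The $k$-th block of $A_{11}(\bff)$ is the map
\[
h\mapsto\det(O_{k,1})\;a\times h/\sqrt2 .
\]
Comparing the two gives $\det O_{k,1}$. After negating the corresponding three rows of $Z_1$ if necessary, $O_{k,1}$ is a rotation. A change of frame by $\gamma_k=O_{k,1}^T$ leaves every $A_{ij}$ unchanged and makes $O_{k,1}=I$.

\smallskip\noindent\emph{Step 4: the bands up to $2d$.}
Now $A_{11}(\bff)=\bT_{11}(\bff)$. Since $T_{11}$ is injective on $H_1$ and on $H_2$, this reveals the values of all words of degrees one and two. Let $2\le\ell\le2d$, and suppose $O_j$ is known for $j<\ell$. For these words we then know
\[
O_\ell^T\,\bT_{\ell j}(\bff)=A_{\ell j}(\bff)\,O_j^T,\qquad j<\ell .
\]
So $O_{k,\ell}^T$ is known on the image of each $T_{\ell j}(f_k)$. By (D2) and~\eqref{eq:monomials}, the complex span of these images contains all multiples of $\xi\eta$, of $\xi^4$ and of $\eta^4$. These include every monomial of degree $2\ell$. Hence $O_\ell$ is determined, and so is $\bX_\ell$.

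\medskip\noindent\textbf{Induction step.}
Suppose that $\ell\ge2$ and that $\bX_0,\dots,\bX_{\ell-1}$ are known. From~\eqref{eq:m2} we form two linear systems:
\begin{align}
\bX_i^T\,\bT_{ij}(\bff_v)\,\bX_j&=M_{ij}(v), && i,j<\ell,\label{eq:sys1}\\
\bX_\ell^T\,\bigl(\bT_{\ell j}(\bff_v)\,\bX_j\bigr)&=M_{\ell j}(v), && j<\ell.\label{eq:sys2}
\end{align}
In both, $\bff_v$ runs over the generators of degree at most $\ell$. We solve the first for each $\bff_v$, and then the second for $\bX_\ell$.

Assume full rank. The equations with $i=j=\ell-1$ give $\bT_{\ell-1,\ell-1}(\bff_v)$. This determines $\bff_v$, whose degree is at most $\ell\le2\ell-2$. The second system has a unique solution provided that
\begin{equation}\tag{$S_\ell$}
\text{for every $k$,}\qquad \sum_{j<\ell}\ \sum_{1\le p\le\ell}\ \sum_{f\in\im\hrho_k(p)}\im T_{\ell j}(f)=H_\ell .
\end{equation}
The $k$-th components of the generators of degree at most $d$ are not all fixed by one circle subgroup. If they were, so would be those of all words of length at most $d$, contrary to (D2) and~\eqref{eq:monomials}. Lemma~\ref{lem:span} therefore gives $(S_\ell)$ for $\ell\ge2d$, and the induction reaches band $L$.

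\medskip\noindent\textbf{Uniqueness.}
Let a second mixture, with at most $K$ species, have the same moments. It has the same Gram matrices, so it has exactly $K$ species and we can use the same $Z_\ell$. Each word, read as a formal expression, then has the same matrices $A_{ij}$ for both mixtures. The steps above require $K$ distinct joint eigenvalues, a non-zero vector $a$ for each species, and linear systems with unique solutions. These are properties of the computed matrices, so they hold for the second mixture too. The procedure thus recovers both mixtures, up to labels and frames, and it has a single output. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}
We use three properties of the signals: the rows $X_{k,0}$ are distinct; each $X_{k,1}$ has rank three; and each $X_{k,2}$ has a non-zero component of weight $2$ about an axis specified below. They hold under full rank, and for generic signals with $R\ge3$.

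\smallskip\noindent\emph{Two congruent distributions.}
After relabeling and a change of frame, $\rho_1=\rho_2$. The contribution of these two species to the moments depends only on $w_1+w_2$ and on the mean $\bar x$ and covariance $z\otimes z$ of their two-point law on $V_L$. Here $z\ne0$. For $t>0$, the points $\bar x+tz$ and $\bar x-z/t$, with probabilities $1/(1+t^2)$ and $t^2/(1+t^2)$, have the same mean and covariance. For large $t$, the first point has larger norm than every $x_k$.

\smallskip\noindent\emph{A symmetry group of order at least three.}
If $\Gamma_k$ has an element of order at least three, then, being closed, it contains a cyclic group $C$ of finite order $N\ge3$. Otherwise it contains a Klein four-group $C$. The moments depend on $x_k$ only through the $C$-averages of $x_k$ and $x_k\otimes x_k$. It suffices to find a real linear map $U$ on $V_L$ that preserves these averages and takes $x_k$ out of its orbit.

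In the Klein case, let $U$ be $+1$ on the $C$-fixed vectors and $-1$ on their orthogonal complement. An invariant tensor pairs each character of $C$ with itself, so the averages are preserved. On $H_1$ we have $U=-I$, which is not a rotation. As $X_{k,1}$ has rank three, $Ux_k\notin Gx_k$.

In the cyclic case, take weights about the axis of $C$. Let $U$ act by $e^{\pm i}$ on the weights $m\equiv\pm1\pmod N$, and trivially on the others. This is a real map. An invariant tensor pairs weights with $m+m'\equiv0$, so the averages are preserved. If $Ux_k=gx_k$, then band one forces $g$ to be the rotation by one radian about the axis. That rotation acts on weight $2$ by $e^{2i}$, whereas $U$ acts by $1$ or $e^{-i}$. This is a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:shells}}
We show that the induction step works with few shells. The tool is Rado's theorem in its defect form~\cite[Section 11.2]{oxley}: given non-empty subsets $B_1,\dots,B_N$ of a finite-dimensional vector space, one can choose $b_i\in B_i$ that span a subspace of dimension
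\[
\min_{I\subseteq\{1,\dots,N\}}\Bigl(\dim\Span\bigcup_{i\in I}B_i+N-|I|\Bigr).
\]

\begin{lemma}\label{lem:march}
Let $r\ge3$, $R\ge rK$ and $2\le\ell\le L$. If $(G_r)$ and $(S_\ell)$ hold, then~\eqref{eq:sys1} and~\eqref{eq:sys2} have unique solutions for generic signals.
\end{lemma}

\begin{proof}
The coefficients are polynomials in the signals. So for each system it suffices to find one choice of signals, possibly complex, for which it has full rank. Give each species $r$ shells of its own, and set it to zero on all others. The systems then split by species, and we may assume $K=1$.

For~\eqref{eq:sys1}, by uniqueness of the trilinear form, we need the vectors $[x^i[s],x^j[s']]_p$ with $i,j<\ell$ to span $H_p$, for $1\le p\le\ell$. Take $x^0[s]=1$. For $i\ge1$, let three shells of band $i$ be $\xi^{2i}$, $\xi^{2i-1}\eta$ and $\eta^{2i}$. The case $p=1$ is immediate. For $p\ge2$, multiply $\xi^{2i}$ and $\xi^{2i-1}\eta$ by $\eta^{2p-2i}$, for $1\le i\le p-1$. This gives the monomials of $\xi$-degree $1,\dots,2p-2$. The other three are $\eta^2\cdot\eta^{2p-2}$, $\xi\eta\cdot\xi^{2p-2}$ and $\xi^2\cdot\xi^{2p-2}$.

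For~\eqref{eq:sys2}, put
\[
B_j=\{T_{\ell j}(f)h:\ h\in H_j,\ f\in\im\hrho(p),\ 1\le p\le\ell\},\qquad 0\le j<\ell.
\]
By choosing $x^j[s]$, each of the $r$ shells can supply any one vector of $B_j$ as a coefficient vector. Apply Rado's theorem to $r$ copies of each $B_j$. We must show that, for every $I\subseteq\{0,\dots,\ell-1\}$,
\begin{equation}\label{eq:rado}
\dim\Span\bigcup_{j\in I}B_j+r(\ell-|I|)\ge2\ell+1 .
\end{equation}
If $|I|=\ell$, this is $(S_\ell)$. Otherwise let $t_0\in\{0,\dots,\ell\}$ be maximal with $\ell-1,\dots,\ell-t_0\notin I$, and put $t=\max(t_0,1)$. Then $t\le\ell-|I|$, so~\eqref{eq:rado} holds if $rt>2\ell$.

If $rt\le2\ell$, then $(G_r)$ gives a non-zero $f\in\im\hrho(p)$ with $t<p\le rt/2\le\ell$. The index $j=\ell-t_0-1$ is non-negative and lies in $I$, and $\ell,j,p$ satisfy the triangle inequalities. By Lemma~\ref{lem:rank},
\[
\operatorname{rank}T_{\ell j}(f)\ge2\ell+1-(t_0+1+p)\ge2\ell+1-2p\ge2\ell+1-rt .
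\]
This proves~\eqref{eq:rado}.
\end{proof}

In case (a) of the theorem, $R\ge K(6d+1)$, so $\bX_0,\dots,\bX_{3d}$ generically have independent rows. The base case of Section~\ref{sec:proofa} applies. Lemma~\ref{lem:march} then covers $\ell>2d$.

In case (b), $\bX_0$ and $\bX_1$ generically have independent rows, and we whiten only these two bands. Let $\bc=(\|\hrho_k(1)\|_F^2)_k\in\bH_0$. For $f\in H_1$ we have $ff^T-2T_{11}(f)^2=|f|^2I$. Summing over the generators of degree one gives
\[
A_{00}(\bc)=\sum_vA_{10}(\bff_v)^TA_{10}(\bff_v),\qquad
A_{11}(\bc)=\sum_v\Bigl(A_{10}(\bff_v)A_{10}(\bff_v)^T-2A_{11}(\bff_v)^2\Bigr).
\]
By (ii), the entries of $\bc$ are distinct. Steps 2 and 3 therefore recover the weights, $\bX_0$ and $\bX_1$.

Condition (i) gives $(G_4)$, so it remains to check $(S_\ell)$ for $\ell\ge2$. By (iii), in suitable coordinates $f$ is a multiple of $\xi\eta$ and $h\equiv a\xi^4+b\eta^4\pmod{\xi\eta}$, with $ab\ne0$. Products with $f$ give all multiples of $\xi\eta$. For $\ell\ge3$, the products $h\xi^{2\ell-4}$ and $h\eta^{2\ell-4}$ supply the two missing monomials. For $\ell=2$, use $h$ and $(h,\xi\eta)_1\equiv4(a\xi^4-b\eta^4)$. Lemma~\ref{lem:march} now applies with $r=4$.

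In both cases, the uniqueness argument of Section~\ref{sec:proofa} is unchanged. \qed

\subsection{Proof of Corollary~\ref{cor:samples}}
The argument is standard~\cite{aps,bbsk,bnr}. The debiased empirical moments have mean squared error $O(\sigma^4/n)$. Mixtures with bounded signals and non-negative weights form a compact set, with the weak topology on measures, and the moments are continuous on it. A mixture with a zero weight cannot match the true moments, since $M_{00}(1)$ has rank $K$. So any minimizer of the moment discrepancy is consistent.

For the lower bounds, let $\nu,\nu'$ be the laws of $Y$ under two mixtures, translated together so that $\nu'$ has mean zero. Let $\Delta_j$ be the difference of their $j$-th moment tensors, and let $N_\sigma$ be the noise density. By Jensen's inequality, $\nu'*N_\sigma\ge e^{-O(\sigma^{-2})}N_\sigma$. The Hermite expansion then gives
\[
\chi^2(\nu*N_\sigma\,\|\,\nu'*N_\sigma)\le e^{O(\sigma^{-2})}\sum_{j\ge1}\frac{\|\Delta_j\|_F^2}{j!\,\sigma^{2j}} .
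\]
If the moments of order below $m$ agree, this is $O(\sigma^{-2m})$, so $n=o(\sigma^{2m})$ samples are insufficient. Theorem~\ref{thm:main}(b) provides a pair with $m=3$. For $m=2$, replace $\rho_1$ by its average with the Haar measure, and double $X_{1,\ell}$ for all $\ell\ge1$. This preserves $M_1$ and changes the norm of $x_1$. \qed

\section{Algorithm and stability}\label{sec:algorithm}

\subsection{Algorithm}
Given exact moments and the depth $d$, the proofs describe the following procedure.
\begin{enumerate}
\item Factor the Gram matrices of the bands $\ell\le3d$, and whiten the second moment.
\item Compute the matrices of all words of length at most $d$ by~\eqref{eq:product}.
\item Jointly diagonalize the words of degree zero, and read off the weights.
\item Fix the handedness and frame of each species, and solve for the bands $\ell\le2d$.
\item For $\ell=2d+1,\dots,L$, solve~\eqref{eq:sys1} and then~\eqref{eq:sys2}.
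\end{enumerate}
It uses only matrix products, symmetric eigendecompositions and linear solves. For fixed $d$, its arithmetic cost is polynomial in $K$, $L$ and $R$. In the setting of Theorem~\ref{thm:shells}(b), the first four steps involve only bands $0$ and $1$, and the last starts at $\ell=2$, so $d$ plays no role.

\subsection{Robustness to noise and sample complexity}
Assume now that no two $\rho_k$ are congruent and that every $\Gamma_k$ is trivial. By Lemma~\ref{lem:algebra}, there is an integer $d_1$ such that the words of length at most $d_1$ and of degrees $0$ and $1$ span $\bH_0$ and $\bH_1$. For a full-rank mixture, let $\beta>0$ be the smallest singular value of any $\bX_\ell$, and let $B=\max_{k,\ell}\|X_{k,\ell}\|$. Note that $\beta\le\|\bX_\ell\|\le B$.

In this section, $C$ and $c$ denote positive constants that depend only on the weights, the distributions and $d_1$. They do not depend on $L$, $R$, $\sigma$ or the signals.

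\begin{theorem}\label{thm:stable}
Let $L\ge3d_1$. There is an estimator that takes $K$ and $d_1$ as input, runs in polynomial time for fixed $d_1$, and has the following properties.
\begin{enumerate}
\item[(a)] Suppose $\E Y_0$ is given with error at most $\delta\beta$. Suppose each $M_{ij}(v)$, for $v$ a basis vector of degree at most $d_1$, is given with error at most $\delta\beta^2$. If $\delta\le c/L$, then, after relabeling and a change of frame,
\[
|\hat w_k-w_k|\le C\delta,\qquad \|\hat X_{k,\ell}-X_{k,\ell}\|\le C(\ell+1)\,\delta B\qquad\text{for all }k,\ell.
\]
\item[(b)] Let $\epsilon,\alpha\in(0,1)$. If
\[
n\ge C\,\frac{L^4\,(B^2+R\sigma^2)^2}{\alpha\,\epsilon^2\beta^4},
\]
then with probability at least $1-\alpha$ every $X_{k,\ell}$ is recovered from~\eqref{eq:model} with error at most $\epsilon B$.
\end{enumerate}
\end{theorem}

For example, if the signal coefficients are independent standard Gaussians and $R\ge2K(2L+1)$, then $\beta^2$ and $B^2$ are both of order $R$ with high probability. The bound becomes $n\ge CL^4(1+\sigma^4)/(\alpha\epsilon^2)$.

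The proof uses words to pass from one band to the next without amplifying earlier errors. Words are not available in the last $d_1$ bands. There we need a uniform version of Lemma~\ref{lem:span}.

\begin{lemma}\label{lem:uniform}
Let $\mathcal F$ be a finite set as in Lemma~\ref{lem:span}. There is $\kappa>0$ such that, for all $\ell\ge2d$,
\[
\sum_{f\in\mathcal F}\sum_{j<\ell}T_{\ell j}(f)\,T_{\ell j}(f)^T\succeq\kappa I .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:span}, it suffices to treat large $\ell$. Let $J_1,J_2,J_3$ be the skew-symmetric infinitesimal rotations, so that $-\sum_aJ_a^2=\ell(\ell+1)$ on $H_\ell$. The operator $W=-\sum_aJ_a\otimes J_a$ acts on the summand $H_j$ of $H_p\otimes H_\ell$ by the scalar
\[
z_{pj}=\tfrac12\bigl(j(j+1)-\ell(\ell+1)-p(p+1)\bigr),\qquad |z_{pj}|\le p(\ell+1).
\]
Fix a unit vector $v\in H_\ell$, and put $\pi_{fj}=|T_{j\ell}(f)v|^2$. In the sums below, $p$ is the degree of $f$. Since $\langle f,J_af\rangle=0$, we have $\sum_{f,j}z_{pj}\pi_{fj}=0$.

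The $3\times3$ matrix $\Lambda_{ab}=\sum_f\langle J_af,J_bf\rangle$ has least eigenvalue $\lambda>0$, because no circle subgroup fixes all of $\mathcal F$. Hence
\[
\sum_{f,j}z_{pj}^2\pi_{fj}=\sum_f|W(f\otimes v)|^2=\sum_{a,b}\Lambda_{ab}\langle J_av,J_bv\rangle\ge\lambda\,\ell(\ell+1).
\]
It follows that $\sum|z_{pj}|\pi_{fj}\ge\lambda\ell/d$, and the terms with $z_{pj}<0$ make up half of this sum. Those with $j\ge\ell$ contribute $O(1)$, since $z_{pj}\ge-p(p+1)/2$ there. Therefore
\[
\sum_f\sum_{j<\ell}\pi_{fj}\ge\frac{\lambda\ell/(2d)-O(1)}{d(\ell+1)} ,
\]
which is bounded below for large $\ell$. By~\eqref{eq:transpose}, $|T_{\ell j}(f)^Tv|^2\ge\pi_{fj}$ for $j<\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
\emph{Whitening.} For each $\ell\le L$, symmetrize the estimated Gram matrix. Let $(\Sigma,U)$ be its top $K(2\ell+1)$ eigenvalues and eigenvectors, and set $Z_\ell=\Sigma^{1/2}U^T$. By Weyl's inequality, $\Sigma\succeq(1-\delta)\beta^2I$, and the other eigenvalues have size at most $\delta\beta^2$. So the square matrix $\bX_\ell Z_\ell^+$ has Gram matrix $I+O(\delta)$, and it lies within $O(\delta)$ of an orthogonal matrix $O_\ell$. Moreover,
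\[
\|\bX_\ell(I-UU^T)\|\le\beta^{-1}\|\bX_\ell^T\bX_\ell(I-UU^T)\|\le2\delta\beta .
\]
Thus $\|\bX_\ell-O_\ell Z_\ell\|\le C\delta B$.

Define $A_{ij}$ by~\eqref{eq:A} with these $O_\ell$. The whitened data give $A_{ij}$ of each generator of degree at most $d_1$ with error $C\delta$. These matrices have norm at most one, and~\eqref{eq:product} has at most $2d_1+1$ terms, with $|c_m|\le1$. For all words of length at most $d_1$ and all $j\le L-d_1$, we therefore obtain estimates $\hat A_{ij}$ with error $C\delta$, uniformly in $j$.

\smallskip\emph{Bands $0$ and $1$.} List the words of degree zero as $\bc_1,\dots,\bc_N$. At least one of the combinations $\sum_mt^m\bc_m$, $t=1,\dots,NK^2$, has distinct entries. Choose the combination $\bc$ for which the symmetrized $\hat A_{00}(\bc)$ has the largest minimal eigenvalue gap. For small $\delta$, the entries of $\bc$ are then separated by a constant.

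Carry out Step 2 with the eigenvectors of the symmetrized $\hat A_{00}(\bc)$ and $\hat A_{11}(\bc)$, grouping the latter in consecutive triples. By the Davis--Kahan theorem~\cite{dk}, the eigenspaces have error $C\delta$. In Step 3, sum over all words of degree one the Frobenius inner products of the two maps being compared. The signs needed in Steps 2 and 3 are then those of the numbers $\pm\sqrt{w_k}$ and $\pm\sum_{\bff}|f_k|^2$. These are bounded away from zero, so the signs are found correctly. After relabeling and a change of frame, we have the weights and matrices $\hat O_0,\hat O_1$, all with error $C\delta$.

The identity $\bT_{10}(\bff)=O_1A_{10}(\bff)O_0^T$ now gives the words of degree one with error $C\delta$. They span $\bH_1$, and the singular values of this family do not depend on the frames. Let $\be_1,\dots,\be_{3K}$ be the standard basis of $\bH_1$. A pseudoinverse expresses each $\be_a$ in terms of the words, with error $C\delta$ in the coefficients. By linearity, we obtain $\hat A_{\ell,\ell-1}(\be_a)$ with error $C\delta$ for $\ell\le L-d_1$.

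\smallskip\emph{Bands $2\le\ell\le L-d_1$.} Write $\bT_a=\bT_{\ell,\ell-1}(\be_a)$. The Clebsch--Gordan projection is a co-isometry, so $\sum_a\bT_a\bT_a^T=I$. Hence $O_\ell=\sum_a\bT_aO_{\ell-1}A_{\ell,\ell-1}(\be_a)^T$. We define
\[
\hat O_\ell=\sum_a\bT_a\,\hat O_{\ell-1}\,\hat A_{\ell,\ell-1}(\be_a)^T .
\]
The errors $E_\ell=\hat O_\ell-O_\ell$ satisfy
\[
E_\ell=\Bigl(\sum_a\bT_a\,E_{\ell-1}O_{\ell-1}^T\,\bT_a^T\Bigr)O_\ell+\sum_a\bT_a\hat O_{\ell-1}\bigl(\hat A_{\ell,\ell-1}(\be_a)-A_{\ell,\ell-1}(\be_a)\bigr)^T .
\]
The block row $(\bT_1,\dots,\bT_{3K})$ has norm one, so the first term has norm at most $\|E_{\ell-1}\|$. Therefore $1+\|E_\ell\|\le(1+C\delta)(1+\|E_{\ell-1}\|)$. As $\delta\le c/L$, this gives $\|E_\ell\|\le C\ell\delta$.

\smallskip\emph{The last $d_1$ bands.} The blocks $A_{p0}$ now give the generators of degree $p\le d_1$ with error $C\delta$. Summing over these generators and over $j<\ell$, we have
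\[
\Bigl(\sum\bT_{\ell j}(\bff_v)\bT_{\ell j}(\bff_v)^T\Bigr)O_\ell=\sum\bT_{\ell j}(\bff_v)\,O_j\,A_{\ell j}(\bff_v)^T .
\]
The sums have boundedly many non-zero terms. For each $k$, the $k$-th components of these generators are not all fixed by one circle subgroup, since their words span $\bH_1$. As $\ell>2d_1$, Lemma~\ref{lem:uniform} shows that the matrix on the left has a bounded inverse. Solving with estimated quantities gives $\|E_\ell\|\le C(\delta+\max_{j<\ell}\|E_j\|)$. This is done only $d_1$ times, so $\|E_\ell\|\le C\ell\delta$ persists. Finally, let $\hat X_{k,\ell}$ be the $k$-th block of $\hat O_\ell Z_\ell$ divided by $\sqrt{\hat w_k}$. This proves (a).

\smallskip\emph{Sampling error.} Band $\ell$ of a sample is $Y_\ell+\sigma N_\ell$, where $N_\ell$ has independent standard Gaussian entries. Let $T=T_{ij}(v)$. We estimate $M_{ij}(v)$ by averaging
\[
(Y_i+\sigma N_i)^TT(Y_j+\sigma N_j)-\mathbf 1_{i=j}\,\sigma^2\Tr(T)\,I .
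\]
Since $\|T\|_F^2\le2L+1$ and $\|Y_\ell\|\le B$, the expected squared Frobenius norm of this matrix is at most $CL(B^4+B^2R\sigma^2+R^2\sigma^4)$. There are at most $CL$ matrices to estimate. The estimate of $\E Y_0$ has mean squared error at most $(B^2+R\sigma^2)/n$. So the least $\delta$ that bounds the errors in (a) satisfies
\[
\E\,\delta^2\le CL^2(B^2+R\sigma^2)^2/(n\beta^4).
\]
Markov's inequality and (a) give (b).
\end{proof}

\section{Provable recovery in cryo-EM with a tilted stage}\label{sec:cryo}

In cryo-EM the particles lie in a thin film of ice. The film has no preferred in-plane direction, so in its frame every $\rho_k$ is in-plane uniform. We assume this of all mixtures in this section. If the stage is tilted by a known angle $\theta_i$ about the $y$-axis, the images are
\begin{equation}\label{eq:cryo}
y_i=P\bigl(Q_y(\theta_i)\,g_i\cdot x_{k_i}\bigr)+\varepsilon_i,\qquad i=1,\dots,n,
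\end{equation}
where $P$ is projection along the $z$-axis. Each particle is imaged once.

We let $x_k\in V_L$ represent the Hartley transform of the molecule on $R$ spheres. This transform is the real part of the Fourier transform minus its imaginary part. It is real and commutes with rotations. By the Fourier slice theorem, $P$ restricts each shell to its equator. An image is thus a list of $R$ real trigonometric polynomials of degree at most $L$.

\begin{theorem}\label{thm:cryo}
Consider model~\eqref{eq:cryo}.
\begin{enumerate}
\item[(a)] Suppose the tilt takes $2L+1$ distinct values in $[0,\pi/2)$, each for a fixed positive fraction of the images. Then the first two image moments at these tilts and the pair $(M_1,M_2)$ determine each other through explicit linear maps. Consequently Theorems~\ref{thm:main} and~\ref{thm:shells} and Corollary~\ref{cor:samples} hold for~\eqref{eq:cryo}. When recovery is possible, it includes the handedness of each molecule.
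\item[(b)] Suppose there is no tilt and $4K\le R\le KL$. Then, for any weights and in-plane uniform distributions, the first two image moments do not determine generic signals, even up to finitely many orbits, and $n=o(\sigma^6)$ images are insufficient. This remains true if the weights and distributions are known.
\end{enumerate}
\end{theorem}

So for generic molecules and generic in-plane uniform distributions with $4K\le R\le KL$, tilting changes the sample complexity from at least $\sigma^6$ to $\sigma^4$. The tilts may lie in an arbitrarily short interval. In this range of $R$, the question of~\cite{source} has a negative answer for an untilted stage and a positive, algorithmic answer for a tilted one.

Part (a) uses the fact that any two frequencies lie in a common central slice. For uniform rotations this underlies Kam's formula~\cite{kam} and its generalization by Balanov, Bendory and Edidin~\cite{bbe}, who leave non-uniform distributions open. Combining a known tilt with in-plane uniformity goes back to the random conical tilt method~\cite{rct}.

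\begin{proof}
(a) The image moments are linear in $(M_1,M_2)$. For the converse, view the shells of $Y=g\cdot x_k$ as functions on $S^2$. Fix two shells $s,s'$, and put $F(u,u')=\E\bigl[Y[s](u)\,Y[s'](u')\bigr]$. With $e_\varphi=(\cos\varphi,\sin\varphi,0)$, the second moment of the noiseless images at tilt $\theta$ is
\[
\Phi(\theta;\varphi,\varphi')=F\bigl(Q_y(-\theta)e_\varphi,\;Q_y(-\theta)e_{\varphi'}\bigr).
\]
In-plane uniformity gives $F(Q_z(\alpha)u,Q_z(\alpha)u')=F(u,u')$. Since $Q_y(\theta)=Q_z(\pi)Q_y(-\theta)Q_z(\pi)$, it follows that
\[
\Phi(-\theta;\varphi,\varphi')=\Phi(\theta;\varphi+\pi,\varphi'+\pi).
\]
So $\Phi$ is known at $4L+1$ or more distinct values of $\theta$. It is a trigonometric polynomial in $\theta$ of degree at most $2L$, and interpolation gives it for all $\theta$. Any two unit vectors lie on a great circle, and every great circle is the image of the equator under some $Q_z(\alpha)Q_y(-\theta)$. Hence $F$ is known everywhere, which gives $M_2$. The same argument with one point gives $M_1$.

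The positive results now apply, and they determine each $x_k$ up to a proper rotation. The competing mixtures built for Theorem~\ref{thm:main}(b) and Corollary~\ref{cor:samples} are again in-plane uniform. The statistical bounds apply to each tilt separately.

(b) Let $a_q\in\C^R$, $0\le q\le L$, be the angular Fourier coefficients of a noiseless untilted image; $a_0$ is real. Their law is invariant under $a_q\mapsto e^{iq\alpha}a_q$. The only moments of order at most two that can be non-zero are therefore $\E a_0$, $\E a_0a_0^T$, and the Hermitian matrices $\E a_qa_q^*$. Together they have $R+R(R+1)/2+LR^2$ real coordinates.

Fix the weights and distributions. These moments are then a polynomial map of the $KR(L+1)^2$ signal coefficients. The map has constant rank near a generic point, so its fiber there is a manifold of dimension at least
\[
R\Bigl(K(L+1)^2-LR-\frac{R+3}2\Bigr)\ \ge\ R\Bigl(K+\frac{3(KL-1)}2\Bigr)\ \ge\ RK\ >\ 3K,
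\]
where the first inequality uses $R\le KL$. Rotating the $K$ signals accounts for at most $3K$ dimensions. The fiber thus contains infinitely many inequivalent lists of signals. The divergence bound in the proof of Corollary~\ref{cor:samples} finishes the proof.
\end{proof}

Several questions remain. We do not know whether one non-zero tilt angle can replace the $2L+1$ used here. The interpolation in (a) is ill conditioned when $L$ is large and the range of tilts is narrow, so we do not claim the polynomial dependence on $L$ of Theorem~\ref{thm:stable} for projections. Our rank and genericity assumptions exclude molecules with point-group symmetry, and we have not determined the least number of shells needed for $K$ species. Finally, model~\eqref{eq:cryo} omits translations and the contrast transfer function, and the algorithm has yet to be tested numerically.

\end{document}
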